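\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}

\title{Planning Is Exact Inference,\\ but Only in Exponentially Large Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning the standard generative model on optimality gives overly optimistic plans when the dynamics are stochastic. We show that a different model removes this bias. For every resetting planning process we construct a reward-independent model whose exact posterior converges to the soft-optimal policy for every reward, and whose log-evidence rate is the optimal free energy. For rational transition probabilities it identifies the visitation manifold with an exponential family of Markov kernels. We then determine how large such a model must be. With horizon $H$ and $S$ states per stage, at inverse-polynomial temperature and accuracy, $2^{\tilde\Theta(\min\{S,H\})}$ latent states are necessary and sufficient for a hidden Markov model in the worst case. The lower bound is unconditional, needs only four actions and fair coins, and extends to discounted processes and to sum-product networks.
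\end{abstract}

\section{Introduction}

The promise of planning as inference is that an agent with one generative model can solve any task by conditioning on success, using the same sum-product computation that it uses for perception. With deterministic dynamics this works. With stochastic dynamics the posterior also tilts the transitions, and the agent plans as if it could choose its luck~\cite{levine2018}. The usual repair constrains the variational posterior to keep the true dynamics, and the result is no longer a conditional distribution of the model.

Milosevic, Kataoka, Hinrichs, Doya and Scherf~\cite{source} formulate the constrained problem on the visitation manifold of a resetting planning process. They read the optimal free energy as the log-evidence of a generative model, and they ask for a map between this manifold and the exponential families of perception. Behind both lies one question. \emph{Is there any model, fixed before the reward is known, in which stochastic planning is plain Bayesian conditioning, and how large must it be?} We answer both parts.

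\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An exact generative model} (\S\ref{sec:abacus}): every resetting process has a reward-independent model, the \emph{abacus}, with no optimism bias. Conditioning it solves the planning problem for linear rewards and for nonlinear free energies. For rational dynamics its posteriors form an exponential family isomorphic to the visitation manifold.
\item \textbf{An exponential lower bound} (\S\ref{sec:bounds}): on an explicit family of processes, every hidden Markov model that approximates the free energies needs $\Omega(\min\{S,H/\log H\})$ bits of latent state. The same bound controls the size of sum-product networks (\S\ref{sec:circuits}).
\item \textbf{Matching constructions} (\S\ref{sec:bounds}): $\tilde O(\min\{S,H\})$ bits always suffice. Under discounting with sufficiently many states, the worst case is $\tilde\Theta(1/(1-\gamma))$ bits.
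\end{itemize}

\paragraph{Related work.}
Control is exactly inference for linearly solvable problems, in which the controller chooses the transition law~\cite{todorov2009,kappen2012}. For general dynamics one maximizes a likelihood over policy parameters~\cite{toussaint2006}, constrains the posterior~\cite{ziebart2010,levine2018}, or takes the whole policy as the latent variable~\cite{tolpin2026}. L\'azaro-Gredilla et al.~\cite{lazaro2024} show that planning differs from marginal, MAP and marginal-MAP inference \emph{on the factor graph of the decision process}. This leaves other graphs open. The closest positive result is due to Arriojas et al.~\cite{arriojas2023}, who map the constrained problem exactly to unconstrained inference in a biased model. Their bias is computed iteratively for the given reward, whereas the abacus is written down once from the dynamics.

The abacus is a controlled version of Engel's probabilistic abacus~\cite{engel1975}, and is related to rotor walks~\cite{holroyd2010} and herding~\cite{welling2009}. Its analysis uses the stack construction and the least action principle of abelian networks~\cite{diaconis1991,bond2016}. Exponential families of Markov kernels are those of Nagaoka~\cite{nagaoka2005}.

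At zero temperature a hidden Markov model is a flow-based extended formulation. Fiorini and Pashkovich~\cite{fiorini2015} bound the size of exact formulations of this kind for matching and tour polytopes, and our Lemma~\ref{lem:balance} is an approximate form of their node potentials. Hiding a label at each node of a fixed graph is the lifting idea of Raz and McKenzie~\cite{raz1999}. Limits of approximate dynamic programming for combinatorial problems appear in~\cite{jukna2020}. We know of no earlier lower bound of this kind for planning.

\section{Resetting processes and generative models}\label{sec:setup}

Following~\cite{source}, a resetting process has finite state and action sets $\cS,\cA$ and the kernel
\[
P_\rho(s'\mid s,a)=(1-\rho(s,a))P(s'\mid s,a)+\rho(s,a)\mu(s'),
\]
with transition model $P$, reset probability $\rho$ and restart law $\mu$. We assume that the chain is irreducible under positive policies. Write $\cX=\cS\times\cA$, and write $\one_x$ for a unit vector. The flow operator is given by $K\one_{(s,a)}=\one_s-P_\rho(\cdot\mid s,a)$. The visitation manifold $\cV_+$ is the positive part of the polytope
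\[
\cV=\{\nu\ge0:\ K\nu=0,\ \langle\one,\nu\rangle=1\}.
\]
A point $\nu\in\cV$ has state marginal $\nu_S$ and policy $\pi_\nu=\nu/\nu_S$.

\paragraph{The optimal free energy.}
Fix a positive reference policy $\pref$ and measure rewards $r\in\mathbb R^{\cX}$ in units of the temperature. Planning is the problem
\begin{equation}\label{eq:G}
G(r)=\max_{\nu\in\cV}\ \langle r,\nu\rangle-D(\nu),\qquad
D(\nu)=\sum_s\nu_S(s)\,\KL\big(\pi_\nu(\cdot\mid s)\,\|\,\pref(\cdot\mid s)\big).
\end{equation}
The function $D$ is the negative conditional entropy plus a linear term, so it is convex and generates the dually flat structure of $\cV_+$.

Let $f:\mathbb R^{\cS}\to\mathbb R^{\cS}$ be monotone and commute with adding constants. If the graph with edges $s\to s'$ whenever $\lim_{t\to\infty}f(t\one_{s'})(s)=\infty$ is strongly connected, then $f(V)=V+c\one$ for some $V$ and $c$~\cite{gaubert2004}. Applied to the soft Bellman backup, this gives $V_r$ and $c$ such that
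\begin{equation}\label{eq:pir}
\pi_r(a\mid s):=\pref(a\mid s)\exp\big(r(s,a)-(K^{\!\top}V_r)(s,a)-c\big)
\end{equation}
is a policy. For $\nu\in\cV$ the objective in~\eqref{eq:G} equals $c-\sum_s\nu_S(s)\KL(\pi_\nu(\cdot\mid s)\|\pi_r(\cdot\mid s))$. Hence $c=G(r)$, and the unique maximizer is the visitation $\nu_r$ of the \emph{soft-optimal policy} $\pi_r$. In particular $G$ is differentiable with $\nabla G(r)=\nu_r$, and $G$ vanishes on the shaping rewards $\operatorname{im}K^{\!\top}$.

\paragraph{Generative models.}
A \emph{model} is a law for a sequence $x_0,x_1,\ldots$ in $\cX$ that does not depend on $r$. With the counts $y_T=\sum_{t<T}\one_{x_t}$ and the optimality likelihood $\propto e^{r(x_t)}$ at each step, its evidence and log-evidence rate are
\[
Z_T(r)=\mathbb E\,e^{\langle r,y_T\rangle},\qquad \Lambda(r)=\lim_{T\to\infty}\tfrac1T\log Z_T(r).
\]
Its $T$-step \emph{posterior} has density $e^{\langle r,y_T\rangle}/Z_T(r)$. A model has \emph{$M$ latent states}, or $\log_2M$ bits, if it is generated by a kernel $p(z',x\mid z)$ on a set of size $M$. We discard unreachable latent states. Then $e^{\Lambda(r)}$ is the spectral radius of the matrix $\sum_xp(z',x\mid z)e^{r(x)}$. The sequence need not be a possible trajectory of the environment.

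A model is \emph{$(\varepsilon,R)$-accurate} if
\begin{equation}\label{eq:accurate}
|\Lambda(r)-G(r)|\le\varepsilon\qquad\text{whenever }\|r\|_\infty\le R.
\end{equation}
Accurate posteriors imply accurate evidence. Indeed, $\nabla\frac1T\log Z_T(r)$ is the posterior mean of $y_T/T$. If this mean is asymptotically within $\eta$ of $\nu_r$ in $\ell_1$ for all $\|r\|_\infty\le R$, integration from $0$ to $r$ gives~\eqref{eq:accurate} with $\varepsilon=\eta R$.

\paragraph{The standard model is not exact.}
The standard model samples from $\pref$ and $P_\rho$. Suppose the next state is a fair coin and the two states pay $\pm1$. Then $G=0$, but $\Lambda=\log\cosh1$. Conditioning on a single life, as in~\cite[App.~A.2]{source}, does not recover $G$ either. With one state, $\rho\equiv1-\gamma$ and a constant reward $r$, we have $G=r$, while the evidence of a life is infinite once $\gamma e^r\ge1$.

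\section{The abacus}\label{sec:abacus}

A posterior can exploit a transition only if the transition is sampled. The abacus therefore samples only actions, and keeps an account of the visits owed to each state.

Order the states. The latent state is a \emph{balance} $\xi_t\in\mathbb R^{\cS}$, started at a point mass $\xi_0$. At time $t$, let $s_t$ be the first state with positive balance, draw $a_t\sim\pref(\cdot\mid s_t)$, emit $x_t=(s_t,a_t)$, and set
\begin{equation}\label{eq:abacus}
\xi_{t+1}=\xi_t-\one_{s_t}+P_\rho(\cdot\mid s_t,a_t).
\end{equation}
The coordinates of $\xi_t$ sum to one, so $s_t$ exists. They stay above $-1$, because only positive coordinates are decreased. Write $\mathbb P_\pi$ for the law of this process when $\pref$ is replaced by $\pi$, and put $\spn V=\max V-\min V$.

\begin{theorem}[Exact planning as inference]\label{thm:abacus}
For every resetting process and every reward $r$, the abacus has the following properties.
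\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For all $T$, $\ |\log Z_T(r)-T\,G(r)|\le|\cS|\spn V_r$. In particular $\Lambda=G$.
\item For every $k$, the posterior law of $(x_0,\ldots,x_k)$ converges as $T\to\infty$ to its law under $\mathbb P_{\pi_r}$. Thus the posterior probability of $a_t=a$ given the past tends to $\pi_r(a\mid s_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The states are determined by the earlier actions, and $Ky_T=\xi_0-\xi_T$ by~\eqref{eq:abacus}. Multiplying~\eqref{eq:pir} over the first $T$ steps gives
\begin{equation}\label{eq:key}
e^{\langle r,y_T\rangle}\,\mathrm d\mathbb P_{\pref}=e^{TG(r)}\,w_T\,\mathrm d\mathbb P_{\pi_r},\qquad w_T=e^{\langle V_r,\,\xi_0-\xi_T\rangle}.
\end{equation}
The vector $\xi_0-\xi_T$ sums to zero and is at most $\xi_0+\one$. Its positive part has at most $|\cS|-1$ nonzero entries, hence mass at most $|\cS|$. So $|\log w_T|\le|\cS|\spn V_r$, which proves (a). For (b) we must show that $w_T$ becomes independent of the early actions. This is done in Appendix~\ref{app:abacus}.
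\end{proof}

\paragraph{Nonlinear free energies.}
The same model serves for utilities that are nonlinear in the visitation, convex or not.

\begin{corollary}\label{cor:nonlinear}
Let $F$ be continuous on the simplex over $\cX$. Under the abacus,
\[
\lim_{T\to\infty}\tfrac1T\log\mathbb E\,e^{-TF(y_T/T)}=-\min_{\nu\in\cV}\big(F(\nu)+D(\nu)\big),
\]
and with likelihood $e^{-TF(y_T/T)}$ the posterior of $y_T/T$ concentrates on the set of minimizers.
\end{corollary}

\begin{proof}
The limit $\Lambda=G$ is finite and differentiable everywhere. By the G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{dembo1998}, $y_T/T$ satisfies a large deviation principle with rate $G^*$. By~\eqref{eq:G}, this rate is $D$ on $\cV$ and $+\infty$ elsewhere. Varadhan's lemma~\cite[\S4.3]{dembo1998} gives the limit. Its upper bound on closed sets that avoid the minimizers gives the concentration.
\end{proof}

\paragraph{The visitation manifold as an exponential family.}
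An exponential family of Markov kernels is obtained by tilting the transitions of a finite irreducible chain and renormalizing with the Perron eigenvector. Its log-partition function is the logarithm of the Perron eigenvalue~\cite{nagaoka2005}.

\begin{corollary}\label{cor:family}
If the entries of $P_\rho$ are multiples of $1/N$, the abacus has at most $(3N)^{|\cS|+1}$ latent states. On any closed communicating class, $\nu\mapsto\mathbb P_{\pi_\nu}$ is an isomorphism of dually flat manifolds from $\cV_+$ onto the exponential family of Markov kernels with statistic $\one_{x}$.
\end{corollary}

\begin{proof}
The vector $N(\xi+\one)$ has positive integer entries with sum $N(|\cS|+1)$. There are $\binom{N(|\cS|+1)-1}{|\cS|-1}\le(3N)^{|\cS|+1}$ such vectors. Label each transition by its action and tilt it by $e^{r(x)}$. By~\eqref{eq:pir}, the function $\xi\mapsto e^{\langle V_r,\xi\rangle}$ is a positive eigenvector with eigenvalue $e^{G(r)}$, and the renormalized chain is $\mathbb P_{\pi_r}$. This chain determines $\pi_r$, since it visits every state (Appendix~\ref{app:abacus}).

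Every positive policy $\pi$ arises, from $r=\log(\pi/\pref)$. By~\eqref{eq:G} and~\eqref{eq:pir}, two rewards give the same policy exactly when they differ by an element of $\operatorname{im}K^{\!\top}+\mathbb R\one$. So the family has log-partition function $G$ on this quotient, expectation coordinate $\nabla G(r)=\nu_r$, and dual potential $G^*=D$. The last two are the mixture chart and the potential of $\cV_+$.
\end{proof}

\section{The memory of planning as inference}\label{sec:memory}

The abacus stores one number per state, so it can have exponentially many latent states. We show that no other construction avoids exponential size, even approximately. From now on $\pref$ is uniform. Another reference policy only shifts the reward.

We consider the two standard reset rates, with an integer $H\ge2$. A \emph{finite-horizon} process has $H$ stages of at most $S$ states each. It starts in stage $1$, advances one stage per step, and resets after stage $H$. A \emph{discounted} process has $\rho\equiv1-\gamma=1/H$, and here $S=|\cS|$.

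\subsection{Matching lower and upper bounds}\label{sec:bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $R\ge40H^8$ and $\varepsilon\le R/(40H^6)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every $S\ge4$ there is a finite-horizon process for which every $(\varepsilon,R)$-accurate model with $M$ latent states satisfies
\[
\boxed{\ \log_2M\ \ge\ \frac1{320}\min\Big\{S,\frac{H}{\log_2H}\Big\}-1.\ }
\]
\item There is a discounted process with at most $4H^2$ states for which every such model satisfies $\log_2M\ge H/(12\log_2H)-2$.
\end{enumerate}
Both processes are explicit and do not depend on $\varepsilon$ or $R$. They have four actions, and each transition other than a reset is a fair coin flip.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $R\ge1$, $0<\varepsilon\le R$ and $\lambda=\log(2SH|\cA|R/\varepsilon)$. Every finite-horizon process has an $(\varepsilon,R)$-accurate model with $O(\min\{S,H\}\,\lambda)$ bits. Every discounted process has one with $O(H\lambda^2)$ bits.
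\end{theorem}

In the range of Theorem~\ref{thm:lower}, the two bounds agree up to logarithmic factors whenever $|\cA|$ and $R/\varepsilon$ are polynomial in $S$ and $H$. For comparison, when $P_\rho$ is deterministic the standard model is exact and needs only $\log_2|\cS|$ bits.

\paragraph{Why memory is needed.}
The proof of Theorem~\ref{thm:lower} (Appendix~\ref{app:lower}) has three steps. First, an accurate model gains almost nothing from shaping rewards. This forces its latent states to carry balances that obey~\eqref{eq:abacus} approximately, so every accurate model contains an approximate abacus. Second, in our process each visible change of balance reveals a bit of the policy being followed. A model with few bits must therefore conserve flow at all but a few nodes, in every time window. Third, conserved flow spreads out as it passes through the coin flips. Following it through nested windows of halving length, we find that a constant fraction of it stays spread over many nodes. This is impossible in a window of length one.

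\paragraph{Why it suffices.}
The two constructions (Appendix~\ref{app:upper}) escape this argument in different ways. One advances a population of particles stage by stage and stores $S$ counts. The other traverses the tree of histories depth first, with exponentially long repetitions, and stores one branch.

\subsection{Beyond Markov models}\label{sec:circuits}

Variable elimination, the inside algorithm and sum-product networks~\cite{poon2011} compute the evidence by additions and multiplications of nonnegative numbers. For a model over $k$ state--action pairs, such a computation is a \emph{monotone circuit}. Its inputs are the numbers $e^{r(x)}$ and positive constants, its other gates are binary sums and products, and its output $Z(r)$ is homogeneous of degree $k$ in the $e^{r(x)}$.

\begin{corollary}\label{cor:circuit}
In the setting of Theorem~\ref{thm:lower}(a), suppose a monotone circuit of degree $k\ge1$ with $g$ gates, inputs included, satisfies $|\frac1k\log Z(r)-G(r)|\le\varepsilon/2$ for $\|r\|_\infty\le R$. Then
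\[
(1+\log_2k)\log_2(g+1)\ \ge\ \tfrac1{320}\min\{S,H/\log_2H\}-1.
\]
\end{corollary}

The proof is in Appendix~\ref{app:blocks}. For $S=H$, any model over polynomially many pairs thus needs $2^{\Omega(H/\log^2H)}$ sum-product operations, whatever its graphical structure.

\subsection{Consequences for perception--action duality}

Corollary~\ref{cor:family} gives a map of the kind sought in~\cite[\S4.3]{source}, with an exponential family of processes on the perceptual side. It sends rewards modulo shaping to natural parameters, visitations to expectation parameters, and the optimal free energy to the log-partition function.

Theorem~\ref{thm:lower} and Corollary~\ref{cor:circuit} limit what this correspondence implies about mechanism. Soft value iteration solves our hard finite-horizon process in $O(SH)$ operations. Besides sums and products it uses one further operation on messages, their geometric mean across a coin flip. That operation cannot be traded for a polynomially larger generative model. This is a statement about exact sum-product inference with the standard optimality likelihood. It does not restrict constrained variational schemes or models rebuilt for each reward, and it makes no claim about neural implementation.

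\section{Conclusion}

Stochastic planning is exact Bayesian inference in a model that depends only on the dynamics and the reference policy. The cost of removing the optimism bias is memory, and for finite horizons the worst-case cost is $\tilde\Theta(\min\{S,H\})$ bits. Three questions remain: the logarithmic factors, the smallest reward range and coarsest accuracy at which the lower bound holds, and the sharp rate for discounted processes with far fewer than $H^2$ states.

\appendix

\section{Details on the Abacus}\label{app:abacus}

\begin{proof}[Proof of Theorem~\ref{thm:abacus}(b)]
Realize $\mathbb P_{\pi_r}$ by independent actions $\alpha_{s,i}\sim\pi_r(\cdot\mid s)$, where $\alpha_{s,i}$ is used at the $i$-th visit to $s$. The vectors $\alpha_i=(\alpha_{s,i})_s$ are i.i.d. Let $\Omega$ be the almost sure event that each stack $(\alpha_{s,i})_i$ contains each action infinitely often. It is invariant under finite permutations of $i$, and we work on it throughout.

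\emph{Every state is visited infinitely often.} Some state is. If $s$ is, and $P_\rho(s'\mid s,a)>0$ for some $a$, then $s'$ receives unbounded total credit. Its balance is bounded, so $s'$ is visited infinitely often as well. Irreducibility gives the claim.

\emph{Least action.} For $u\in\mathbb N^{\cS}$ put
\[
I_\alpha(u)=\xi_0+\sum_s\sum_{i\le u(s)}P_\rho(\cdot\mid s,\alpha_{s,i}).
\]
This is nondecreasing in $u$, and the balance after $u(s)$ visits to each $s$ is $I_\alpha(u)-u$. Let $o$ be the last state in the order. Call $u$ \emph{$k$-stable} if $u(o)=k$ and $I_\alpha(u)(s)\le u(s)$ for all $s\ne o$. Let $u_k$ be the vector of visit counts just before the $(k+1)$-st visit to $o$. It is $k$-stable by the selection rule.

It is also the least $k$-stable vector. To see this, let $u$ be $k$-stable and suppose that the current counts $u'$ satisfy $u'\le u$. If $s\ne o$ and $u'(s)=u(s)$, the balance of $s$ is at most $I_\alpha(u)(s)-u(s)\le0$, so $s$ is not selected. The counts therefore stay at most $u$ until the $(k+1)$-st visit to $o$.

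\emph{The tail is trivial.} Let $\tilde\alpha$ arise from $\alpha$ by permuting the indices $i\le m$. Then $I_\alpha(u)=I_{\tilde\alpha}(u)$ whenever $u\ge m\one$. For large $k$, both $u_k$ and $\tilde u_k$ are at least $m\one$. Each is then $k$-stable for both arrays, and minimality gives $u_k=\tilde u_k$. At time $\langle\one,u_k\rangle$ the two runs have the same balance and the same unused stacks, so they agree from then on. Hence every tail event of $(\xi_t)$ is, on $\Omega$, invariant under finite permutations of the $\alpha_i$. By the Hewitt--Savage law it has probability $0$ or $1$.

\emph{The posterior.} Let $A$ be an event determined by $x_0,\ldots,x_k$. By reverse martingale convergence, $\mathbb P_{\pi_r}(A\mid\xi_T,\xi_{T+1},\ldots)\to\mathbb P_{\pi_r}(A)$ in $L^1$. By~\eqref{eq:key}, the posterior probability of $A$ is $\mathbb E_{\pi_r}[w_T;A]/\mathbb E_{\pi_r}[w_T]$. The weight $w_T$ is a function of $\xi_T$, bounded away from $0$ and $\infty$ uniformly in $T$. So this ratio tends to $\mathbb P_{\pi_r}(A)$.
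\end{proof}

\section{Details on the Lower Bound}\label{app:lower}

\subsection{The two processes}

Both processes are built on a graph with $n$ \emph{nodes}, in which a node $v$ has two children $v^0,v^1$. A state $(v,b)$ is a node together with a bit. An action $a=(a_0,a_1)\in\{0,1\}^2$ commits to a bit for each child. Unless it resets, the process then moves to $(v^0,a_0)$ or $(v^1,a_1)$, with probability $\frac12$ each. The restart law is uniform on a set of \emph{start nodes}, with bit $0$. Unreachable states are deleted. Thus $|\cS|\le2n$ and $|\cX|\le8n$.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Finite horizon.} Let $W=2^L$ be the largest power of two that is at most $\min\{S/2,H\}$. The nodes are $(h,i)\in\{1,\ldots,H\}\times\mathbb Z_W$, so $n=WH\le H^2$. For $h<H$ the children are $(h+1,2i)$ and $(h+1,2i+1)$. Stage $H$ resets, and the start nodes are those of stage $1$. We put $\gamma=1$.
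\item \emph{Discounted.} The nodes are $\mathbb Z_n$, where $n=2^L$ and $H^2\le n<2H^2$. The children of $v$ are $2v$ and $2v+1$, and the only start node is $0$.
\end{itemize}

For a function $g$ on nodes, let $(\Pi g)(v)$ be its mean over the two parents of $v$. In the discounted graph $\Pi$ is doubly stochastic, and $\Pi^Lg$ is constant and equal to the mean of $g$, because $L$ steps overwrite all $L$ binary digits. In the finite-horizon graph the same holds for $\Pi$ as a map from one stage to the next. For $y\in\mathbb R^{\cX}$ let $\bar y(v)=\sum_{b,a}y((v,b),a)$. Then
\begin{equation}\label{eq:defect}
\textstyle\sum_b(Ky)(v,b)=\bar y(v)-\gamma(\Pi\bar y)(v)\qquad\text{for every non-start node }v.
\end{equation}

A \emph{labelling} $\sigma$ assigns a bit to each node, with $0$ at the start nodes. A pair $((v,b),a)$ is \emph{consistent} with $\sigma$ if $b=\sigma(v)$ and, when $v$ has children, $a=(\sigma(v^0),\sigma(v^1))$. The policy that always commits to $\sigma$ has a visitation in $\cV$ supported on consistent pairs.

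\subsection{Every accurate model contains an abacus}

Fix an $(\varepsilon,R)$-accurate model with $M$ latent states, and put
\[
\delta=\frac{\varepsilon+\log(32nM)}{R},\qquad q=\lfloor2\log_2M\rfloor+1.
\]
Its \emph{edges} are the triples $e=(z,x_e,z')$ with $p(z',x_e\mid z)>0$. An edge has cost $c(e)=-\log p(z',x_e\mid z)\ge0$. A walk $I$ has length $|I|$ and counts $y_I=\sum_{e\in I}\one_{x_e}$. Given vectors $\xi_z\in\mathbb R^{\cS}$ and a labelling $\sigma$, define
\[
\omega_e=K\one_{x_e}-\xi_z+\xi_{z'},\qquad
\err(I)=\sum_{e\in I}\|\omega_e\|_1+\#\{e\in I:\ x_e\text{ is inconsistent with }\sigma\}.
\]
The residual $\omega_e$ vanishes exactly when $e$ obeys~\eqref{eq:abacus}. For a walk from $z$ to $z'$,
\begin{equation}\label{eq:telescope}
\textstyle Ky_I=\xi_z-\xi_{z'}+\sum_{e\in I}\omega_e.
\end{equation}

\begin{lemma}[Balances]\label{lem:balance}
There are vectors $\xi_z$ such that, for every labelling, some cycle $C$ of length $1\le\ell\le M$ has $\err(C)\le13n\delta\ell$.
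\end{lemma}

\begin{proof}
Let $\Gamma(r)$ be the largest mean of $r(x_e)-c(e)$ over simple cycles. Then
\[
\Gamma(r)\le\Lambda(r)\le\Gamma(r)+\log(8nM).
\]
For the first inequality, walk to the best cycle and repeat it. For the second, there are at most $M(8nM)^T$ walks of length $T$, and each decomposes into simple cycles and fewer than $M$ further edges.

\emph{Shaping rewards give the balances.} For a state $s$, the reward $r_s(x)=R\,(K\one_x)(s)$ lies in $\operatorname{im}K^{\!\top}$ and has $\|r_s\|_\infty\le R$. So $G(\pm r_s)=0$ and $\Gamma(\pm r_s)\le\varepsilon\le\delta R$. The edge weights $r_s(x_e)-c(e)-\delta R$ therefore have no positive cycle. Let $R\,\xi_z(s)$ be the largest total weight of a walk from $z$, the empty walk included. Prepending an edge to an optimal walk shows that
\begin{equation}\label{eq:onesided}
\omega_e(s)\le\delta+c(e)/R\qquad\text{for all }e\text{ and }s.
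\end{equation}

\emph{Penalties give the cycle.} Let $r_\sigma$ be $-R$ on inconsistent pairs and $0$ elsewhere. Since $D\le\log4$, we have $G(r_\sigma)\ge-\log4$, and hence $\Gamma(r_\sigma)\ge-\delta R$. An optimal simple cycle $C$, of length $\ell$, thus has at most $\delta\ell$ inconsistent edges and total cost at most $\delta R\ell$.

By~\eqref{eq:onesided}, the positive parts of $\omega_e(s)$ sum to at most $2\delta\ell$ along $C$. By~\eqref{eq:telescope} and $\Gamma(-r_s)\le\delta R$,
\[
\textstyle\sum_{e\in C}\omega_e(s)=\frac1R\sum_{e\in C}r_s(x_e)\ge-2\delta\ell.
\]
So $\sum_{e\in C}|\omega_e(s)|\le6\delta\ell$. Summing over at most $2n$ states gives $\err(C)\le(12n+1)\delta\ell$.
\end{proof}

We fix these vectors $\xi_z$. They do not depend on the labelling, which we now choose against them.

\begin{lemma}[Flow is conserved at all but $q$ nodes]\label{lem:sparse}
Suppose there are at least $q$ non-start nodes. There is a labelling such that every walk $I$ has a set $B_I$ of $q$ nodes with
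\[
|\bar y_I(v)-\gamma(\Pi\bar y_I)(v)|\le3\err(I)\qquad\text{for all non-start }v\notin B_I.
\]
\end{lemma}

\begin{proof}
For an ordered pair $(z,z')$ and a non-start node $v$, let $b_v$ be a bit that maximizes $|(\xi_z-\xi_{z'})(v,b)|$, and let $t_v$ be the maximum. Let $B(z,z')$ consist of $q$ non-start nodes with the largest $t_v$. A uniformly random labelling has $\sigma(v)=b_v$ on all of $B(z,z')$ with probability $2^{-q}$. Since $M^22^{-q}<1$, some labelling avoids this event for every pair. Fix it.

Let $I$ be a walk from $z$ to $z'$, and put $B_I=B(z,z')$. Choose $u\in B_I$ with $b_u\ne\sigma(u)$, and let $s=(u,b_u)$. A consistent pair $x$ neither leaves nor enters $s$, so $(K\one_x)(s)=0$. Any other pair has $|(K\one_x)(s)|\le1$. Evaluating~\eqref{eq:telescope} at $s$ gives $t_u\le\err(I)$. For a non-start node $v\notin B_I$ we have $t_v\le t_u$. By~\eqref{eq:telescope} again, $\sum_b|(Ky_I)(v,b)|\le2t_v+\err(I)\le3\err(I)$. Now apply~\eqref{eq:defect}.
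\end{proof}

\subsection{Following the flow across time scales}

Take the labelling of Lemma~\ref{lem:sparse} and its cycle $C$ from Lemma~\ref{lem:balance}. Write $E=\err(C)\le13n\delta\ell$. By~\eqref{eq:telescope},
\begin{equation}\label{eq:cycle}
\|Ky_C\|_1\le E.
\end{equation}
Let $J=\lceil\log_2\ell\rceil$, so that $2^J\le2\ell$. Cut $C$ at any point and halve it repeatedly. For $0\le j\le J$ this gives nested partitions $\mathcal P_j$ of $C$ into $2^j$ walks, possibly empty, each of length at most $2^{J-j}$. The errors of the walks in $\mathcal P_j$ add up to $E$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $W\ge\min\{S/4,H/2\}$ and $L\le\log_2H$, it suffices to rule out
\[
\log_2M\le\min\{W/80,\ H/(4L)\}-1.
\]
Assume this inequality. Then $q\le W/40$ and $JL\le H/4$. Since $M\ge1$, we also have $L\ge7$ and $H\ge28$. It follows that $\log(32nM)\le n\le H^2$, so $\delta\le1/(20H^6)\le1/(20n^2H^2)$.

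For a function $g$ on nodes, let $g_h$ be its restriction to stage $h$. We measure how spread out the visits of a walk are by the \emph{capped mass}
\[
m_h(I,\theta)=\sum_{i\in\mathbb Z_W}\min\{\bar y_I(h,i),\,\theta\}.
\]
For fixed $\theta$ it is subadditive under concatenation of walks.

\emph{Step 1: the cap can be halved after $L$ stages.} Let $|I|\le n\theta/4$ and $h\le H/2$. Let $q_h$ be the number of nodes of $B_I$ in stages $h+1,\ldots,h+L$. We claim that
\begin{equation}\label{eq:halving}
m_{h+L}(I,\theta)\ \ge\ m_h(I,2\theta)-2\theta q_h-6n\err(I).
\end{equation}
Put $g=\min\{\bar y_I,2\theta\}$ and $m=\|g_h\|_1=m_h(I,2\theta)$. Let $f$ equal $2\theta$ on $B_I$ and $3\err(I)$ elsewhere. Since $\Pi g\le\min\{\Pi\bar y_I,2\theta\}$, Lemma~\ref{lem:sparse} gives $g_{k+1}\ge\Pi g_k-f_{k+1}$. Iterating, for every $k>h$,
\begin{equation}\label{eq:iterate}
g_k\ge\Pi^{k-h}g_h-f^{(k)},\qquad f^{(k)}\ge0,\qquad\|f^{(k)}\|_1=\textstyle\sum_{h<k'\le k}\|f_{k'}\|_1.
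\end{equation}
At least $H/2$ stages follow $h$, so one of them has $\|g_k\|_1\le2|I|/H\le W\theta/2$. Summing~\eqref{eq:iterate} over that stage gives
\[
m\le W\theta/2+2\theta q+3n\err(I)\le W\theta+3n\err(I).
\]
For $k=h+L$ the function $\Pi^Lg_h$ is the constant $m/W$, so $\min\{g_k,\theta\}\ge\min\{m/W,\theta\}-f^{(k)}$. Summing over the stage,
\[
m_{h+L}(I,\theta)\ge\min\{m,W\theta\}-2\theta q_h-3n\err(I).
\]
The last two displays prove~\eqref{eq:halving}.

\emph{Step 2: little mass is lost over all scales.} Put $H_0=\lfloor H/4\rfloor\ge H/5$ and $\theta_j=4\cdot2^{J-j}/n$, and define
\[
\Phi_j=\sum_{I\in\mathcal P_j}\ \sum_{h=jL+1}^{jL+H_0}m_h(I,\theta_j),\qquad0\le j\le J.
\]
All stages that occur are at most $JL+H_0\le H/2$. By subadditivity and $\theta_{j-1}=2\theta_j$,
\[
\Phi_{j-1}\le\sum_{I\in\mathcal P_j}\ \sum_{h=(j-1)L+1}^{(j-1)L+H_0}m_h(I,2\theta_j).
\]
Apply~\eqref{eq:halving} to each term. A node of $B_I$ is counted in at most $L$ of the numbers $q_h$. Therefore
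\[
\Phi_{j-1}-\Phi_j\le2^j\cdot2\theta_j\,qL+6nH_0E\le16\,\ell qL/n+6nH_0E.
\]
Summing over $j$, and using $JL\le H/4$ and $n=WH$,
\begin{equation}\label{eq:total}
\Phi_0-\Phi_J\le4\ell q/W+6nJH_0E.
\end{equation}

\emph{Step 3: the two extreme scales.} The walks in $\mathcal P_J$ have length at most one, so $\Phi_J\le\ell\theta_J=4\ell/n$.

For the whole cycle, let $\kappa$ be the number of visits to stage $H$. At a start node $v$ we have $(Ky_C)(v,0)=\bar y_C(v)-\kappa/W$. Together with~\eqref{eq:defect} and~\eqref{eq:cycle}, this gives $\|(\bar y_C)_h-\kappa/W\|_1\le E$ for every $h$. Summing over $h$ shows $|\ell/H-\kappa|\le E$, and so $\|(\bar y_C)_h-\ell/n\|_1\le2E$. Since $\theta_0\ge\ell/n$,
\[
\Phi_0\ge H_0(\ell/H-2E)\ge\ell/5-2H_0E.
\]

Insert both bounds in~\eqref{eq:total} and divide by $\ell$. With $J\le H/28$ and $H_0\le H/4$,
\[
\frac15\le\frac4n+\frac{4q}W+13n\delta\,(6nJ+2)H_0\le\frac4n+\frac1{10}+n^2H^2\delta\le\frac1{100}+\frac1{10}+\frac1{20}.
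\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Since $L\le3\log_2H$, it suffices to rule out $\log_2M\le H/(4L)-2$. Assume this inequality. Then $(J+1)L\le H/4$ and $q+1\le H/(2L)$. Also $H\ge8L\ge16$, hence $L\ge8$. As before, $\log(32nM)\le H^2$ and $\delta\le1/(20H^6)$.

Let $m(I,\theta)=\sum_v\min\{\bar y_I(v),\theta\}$. For $|I|\le n\theta$ put $g=\min\{\bar y_I,2\theta\}$. Add the start node to $B_I$. Lemma~\ref{lem:sparse} then gives $g\ge\gamma\Pi g-f$ with $f\ge0$ and $\|f\|_1\le2\theta(q+1)+3n\err(I)$. After $L$ iterations, $g\ge\gamma^L\|g\|_1/n-f'$ with $f'\ge0$ and $\|f'\|_1\le L\|f\|_1$. The constant $\gamma^L\|g\|_1/n$ is at most $\theta$, and $\gamma^L\ge1-L/H$. Hence
\[
m(I,\theta)\ge m(I,2\theta)-L\big(|I|/H+2\theta(q+1)+3n\err(I)\big).
\]
Put $\theta_j=2^{J-j}/n$ and $\Phi_j=\sum_{I\in\mathcal P_j}m(I,\theta_j)$. Subadditivity gives
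\[
\Phi_{j-1}-\Phi_j\le L\big(\ell/H+4\ell(q+1)/n+3nE\big).
\]
At the finest scale, $\Phi_J\le\ell/n$. The inflow from resets is nonnegative, so~\eqref{eq:cycle} gives $\bar y_C\ge\gamma\Pi\bar y_C-f$ with $f\ge0$ and $\|f\|_1\le E$. The same iteration yields $\Phi_0\ge\ell-L(\ell/H+E)$. Altogether,
\[
1\le\frac1n+(J+1)L\Big(\frac1H+\frac{4(q+1)}n+39n^2\delta\Big)\le\frac1n+\frac14+\frac1{2L}+\frac2H<1,
\]
a contradiction.
\end{proof}

\section{Details on the Constructions}\label{app:upper}

\subsection{Block schemes and circuits}\label{app:blocks}

A \emph{block scheme} is a finite acyclic multigraph with positive edge weights, in which every vertex lies on a path from a source to a sink. Each edge emits one pair or nothing, and every source--sink path emits exactly $k\ge1$ pairs. Let $Z(r)$ be the sum over these paths of the product of their weights times $e^{\langle r,y\rangle}$, where $y$ counts the emitted pairs.

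\begin{lemma}\label{lem:block}
A block scheme with $M$ vertices yields a model with at most $M$ latent states and $\Lambda(r)=\frac1k\log\big(Z(r)/Z(0)\big)$.
\end{lemma}

\begin{proof}
Let $b(z)$ be the total weight of the paths from $z$ to the sink. Follow an edge $z\to z'$ of weight $w$ with probability $w\,b(z')/b(z)$. This samples a path with probability proportional to its weight. Restart on reaching the sink, and take as latent state the vertex reached by the latest emitting edge, initially the source. Successive blocks of $k$ pairs are i.i.d., so $Z_{jk}(r)=(Z(r)/Z(0))^j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
There is no cancellation, so every gate that feeds the output is homogeneous. We use the standard traversal that expands the smaller factor first. The vertices of the scheme are stacks of gates of positive degree. The source holds the output gate and the sink is the empty stack. An edge acts on the top gate.
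\begin{itemize}[leftmargin=*,itemsep=1pt]
\item An input $e^{r(x)}$ is removed and emits $x$.
\item A sum is replaced by either of its children.
\item A product with a constant factor is replaced by the other factor, with the constant as weight.
\item Any other product is replaced by both factors, with one of smaller or equal degree on top.
\end{itemize}
All unspecified weights are $1$. By distributivity, this scheme computes $Z(r)$.

Each gate in a stack has degree at least the total degree above it. A stack therefore has height at most $1+\log_2k$, and there are at most $(g+1)^{1+\log_2k}$ stacks. Since $G(0)=0$, the model of Lemma~\ref{lem:block} is $(\varepsilon,R)$-accurate. Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Truncation and rounding.}
Put $N=\lceil16SH|\cA|^2R/\varepsilon\rceil$. In the finite-horizon case let $\gamma=1$ and $d=H$. In the discounted case let $d=\lceil H\log(4R/\varepsilon)\rceil$. In both cases $d\ge2$ and $\bar H:=\sum_{h=1}^d\gamma^{h-1}\le H$. For $\|r\|_\infty\le R$ define
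\[
v_{d+1}=0,\qquad v_h(s)=\log\sum_a\pref(a\mid s)\exp\big(r(s,a)+\gamma(Pv_{h+1})(s,a)\big),
\]
so that $|v_h|\le\bar HR$.

In the finite-horizon case $G(r)=\langle\mu,v_1\rangle/H$, because~\eqref{eq:pir} is a policy for this value of $c$ and $V=v_h-(H-h+1)c$ on stage $h$. In the discounted case, likewise, $G(r)=\langle\mu,v\rangle/H$ for the fixed point $v$ of the recursion. Moreover $\|v-v_1\|_\infty\le\gamma^dHR$ and $\bar H=(1-\gamma^d)H$. So $G(r)$ is within $2\gamma^dR\le\varepsilon/2$ of $\langle\mu,v_1\rangle/\bar H$.

A nonnegative vector with integer sum can be rounded, entry by entry up or down, to an integer vector with the same sum. Use this to replace $\mu$ and the rows of $P$ by distributions $\tilde\mu,\tilde P$ with entries in $\frac1N\mathbb Z$, each within $S/N$ in $\ell_1$. Let $\tilde v_h$ be the resulting values and $\tilde G(r)=\langle\tilde\mu,\tilde v_1\rangle/\bar H$. The backup is nonexpansive, so rounding changes the normalized value by at most $SHR/N\le\varepsilon/16$. It remains to construct models with $|\Lambda-\tilde G|\le\varepsilon/4$.

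\paragraph{Breadth first: $O(S\lambda)$ bits for finite horizons.}
A block starts with $N$ particles in stage $1$, with counts $u_1=N\tilde\mu$. At stage $h$ each particle in turn draws an action from $\pref$ and emits its pair. If $h<H$, it also adds $\tilde P(\cdot\mid s,a)$ to an accumulator $u'$. After the last particle, $u'$ is rounded by a fixed rule to the next counts $u_{h+1}$. The actions are independent, so
\[
\mathbb E\Big[\exp\Big(\sum_{\text{stage }h}r(x)+\langle u',\tilde v_{h+1}\rangle\Big)\ \Big|\ u_h\Big]=\exp\langle u_h,\tilde v_h\rangle.
\]
Each rounding changes the exponent by at most $SHR$. By backward induction, the log-evidence of a block of $NH$ pairs is within $SH^2R$ of $NH\tilde G(r)$. Repeating independent blocks gives $|\Lambda-\tilde G|\le SHR/N\le\varepsilon/16$.

The latent state consists of the stage, the remaining counts and the accumulator. It takes at most $H(N+1)^S(N^2+1)^S$ values.

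\paragraph{Depth first: $O(d\lambda)$ bits.}
A \emph{history} is a sequence $\tau=(s_1,a_1,\ldots,s_h)$ with $h\le d$. A \emph{grid policy} $\varpi$ assigns to each history an action distribution with entries in $\frac1N\mathbb Z$. Let $w(\tau,a)$ be $\gamma^{h-1}$ times the probability of $(\tau,a)$ under $\tilde\mu$, $\tilde P$ and $\varpi$. These weights sum to $\bar H$. With $m=(HN^2)^d$, every $m\,w(\tau,a)$ is an integer.

The block scheme traverses all $(\tau,a)$ depth first. On arrival it chooses $\varpi(a\mid\tau)$, subject to the values at $\tau$ summing to one. It then emits $(s_h,a)$ exactly $m\,w(\tau,a)$ times, each time with weight $\pref(a\mid s_h)/\varpi(a\mid\tau)$. It needs to store the current branch, the current and cumulative value of $\varpi$ at each prefix, an emission counter and the direction of traversal. This takes $O(d\log N)$ bits.

Paths correspond to grid policies, and each emits $k=m\bar H$ pairs. So $Z(r)=\sum_\varpi e^{m\mathcal F(\varpi)}$, where
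\[
\mathcal F(\varpi)=\sum_{\tau,a}w(\tau,a)\Big(r(s_h,a)-\log\frac{\varpi(a\mid\tau)}{\pref(a\mid s_h)}\Big)
=\bar H\tilde G(r)-\sum_{\tau,a}w(\tau,a)\log\frac{\varpi(a\mid\tau)}{\tilde\pi_h(a\mid s_h)}.
\]
Here $\tilde\pi_h=\pref\exp(r+\gamma\tilde P\tilde v_{h+1}-\tilde v_h)$, and the second equality follows by telescoping. The last sum is a nonnegative combination of divergences, so $\mathcal F\le\bar H\tilde G$.

Round every entry of $\tilde\pi_h(\cdot\mid s)$ down to the grid, except a largest one, which takes the remainder. The resulting grid policy has $\varpi/\tilde\pi_h\le1+|\cA|^2/N$, and so $\mathcal F(\varpi)\ge\bar H(\tilde G-|\cA|^2/N)$. The logarithm of the number of grid policies is at most $d(S|\cA|)^d\log(N+1)\le dN^{d+1}\le m/N$. Hence
\[
\big|\tfrac1k\log Z(r)-\tilde G(r)\big|\le|\cA|^2/N.
\]
Since $\tilde G(0)=0$, Lemma~\ref{lem:block} gives a model with $|\Lambda-\tilde G|\le2|\cA|^2/N\le\varepsilon/8$.

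For finite horizons $d=H$, and we take the smaller of the two models. For discounted processes $d=O(H\lambda)$. This proves Theorem~\ref{thm:upper}.\hfill$\square$

\end{document}
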